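# Nearly instance-optimal extreme quantile estimation with log-concave stochastic black box computer models

Claude

*Autonomous unpublished manuscript*

**Abstract**

A stochastic black box lets its user choose the input but not the internal noise. We ask how many runs are needed to estimate its upper $\alpha$-quantile without a metamodel. We assume that the $d$-dimensional input density is log-concave, that the conditional exceedance probability $s$ is log-concave in the input at every threshold, and that the output has no atoms. The answer is then governed by $\omega_n$, the conditional mean of $\min\{1,(ns)^{-1/2}\}$ given failure. On every such simulator, one procedure finds a level whose exceedance probability has relative error $O(\omega_n)$, using $n$ runs times a polynomial in $d$ and $\log(n/\alpha)$. Conversely, every such simulator has a companion in the same class such that, with order $n/\log n$ runs, every procedure has error at least of order $\omega_n-n^{-1/2}$ on one of the two. Our procedure also certifies its own error, at the loss of a logarithmic factor. The variance-minimizing importance sampler can be far from this limit. In a one-dimensional example it needs a power of $1/\alpha$ runs even when $s$ is known, whereas a power of $\log(1/\alpha)$ suffices. The polynomial overhead is large, and the results are theoretical.

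**KEYWORDS**

log-concavity, rare event simulation, reliability, sample complexity

## 1 | INTRODUCTION

We study the number of simulation runs needed to set a design level for a highly reliable system. The motivating case is wind turbine design. An engineer chooses a wind condition $x$, and a simulator returns a load $Y$ that also depends on millions of hidden turbulence variables. In operation, the input $X\in\mathbb R^d$ has a known density $p$. The conditional and unconditional probabilities of exceedance (POE) are

$$s(x;y)=\mathbb P(Y>y\mid X=x),\qquad P(y)=\int s(x;y)p(x)\,dx .$$

The target is $y_\alpha=\inf\{y:P(y)\le\alpha\}$ for a very small $\alpha$. We call a level $\hat y$ *$\varepsilon$-accurate* if it is safe and nearly tight:

$$(1-\varepsilon)\alpha\le P(\hat y)\le\alpha .$$

Choe, Byon, and Chen (2015) derived the variance-minimizing stochastic importance sampling (SIS) density for this setting. It depends on both $s$ and the threshold. Pan, Byon, Ko, and Lam (2020) learn the threshold adaptively and prove consistency and asymptotic variance reduction. Their variance result needs either $s$ itself or a metamodel that converges uniformly to it. They leave open the effect of metamodel error, the treatment of high-dimensional inputs, and performance at a finite budget.

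Behind these questions is a more basic one. What is the best accuracy that *any* use of a stochastic black box can deliver, and can it be reached without knowing $s$? Under a log-concavity assumption, we show that the answer is given by

$$\Delta_n(y)=\int\min\Big\{s(x;y),\sqrt{s(x;y)/n}\Big\}\,p(x)\,dx \tag{1}$$

and its relative version at the target,

$$\omega_n=\frac{\Delta_n(y_\alpha)}{\alpha}=\mathbb E\left[\min\Big\{1,\frac1{\sqrt{n\,s(X;y_\alpha)}}\Big\}\ \Big|\ Y>y_\alpha\right]. \tag{2}$$

The quantity $\omega_n$ records how unusual the hidden noise is in a typical failure. It does not record how unusual the input is.

Suppose that $p$ and every $s(\cdot\,;y)$ are log-concave and that $P$ is continuous. We prove four results.

1. One estimator has error at most $\Delta_n(y)+\alpha/n$ at all thresholds simultaneously, with high probability. It uses $n\cdot\mathrm{poly}(d,\log(n/\alpha))$ runs, and it needs no metamodel, smoothness constant or known failure point (Theorem 1).
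2. This error is optimal for each individual simulator in a two-point sense, up to a constant factor, an additive relative error $n^{-1/2}$, and the polynomial overhead in runs (Theorem 2).
3. SIS with the exact $s$ and the exact threshold can need exponentially more runs, as a function of $\log(1/\alpha)$, however its budget is split (Theorem 3 and Section 5).
4. The error can be bounded from the data, losing a factor of order $\log(n/\alpha)$. This gives a valid stopping rule (Theorem 4).

Section 2 reviews earlier work. Section 3 presents the method and its properties. Sections 4 and 5 work out two examples, and Section 6 concludes. Proofs are in the Appendix.

## 2 | BACKGROUND AND LITERATURE REVIEW

### 2.1 | Importance sampling with stochastic black box computer models

Write $s=s(\cdot\,;y_\alpha)$. One iteration of SIS with budget $n_T$ draws $m\le n_T$ inputs from a density $q$ and replicates input $i$ a total of $n_i$ times, where

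$$q\propto p\sqrt{\frac{s}{n_T}+\Big(1-\frac1{n_T}\Big)s^2},\qquad n_i\propto\sqrt{\frac{1-s(X_i)}{1+(n_T-1)s(X_i)}}. \tag{3}$$

The $n_i$ are scaled to sum to $n_T$ and rounded to the nearest positive integer. They are taken equal if all the weights vanish. The estimator $\widehat P_{SIS}$ averages the exceedance frequencies, weighted by $p/q$, over the inputs of $K$ iterations. We call this *oracle SIS*. It is the limit that Pan et al. (2020) aim for.

With one run per input, the smallest relative variance of an importance sampling estimator with $N$ runs is $(\kappa-1)/N$, where

$$\kappa=\alpha^{-2}\Big(\int p\sqrt s\Big)^2 . \tag{4}$$

Y.-C. Chen and Choe (2019) attain this value asymptotically by estimating $s$ in a pilot stage. Their event is fixed as $N$ grows, and their nonparametric rate deteriorates with $d$. Cao and Choe (2019) and Li, Ko, and Byon (2021) give other ways to learn the density, and Ko and Byon (2022) study the split between inputs and replications. He, Jiang, Lam, and Fu (2021) develop asymptotic theory for adaptive importance sampling of quantiles. We know of no earlier guarantee for this problem that includes the cost of learning $s$, is nearly optimal for each simulator, and has overhead polynomial in both $d$ and $\log(1/\alpha)$.

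### 2.2 | Splitting and log-concave integration

For deterministic models, extreme levels can be reached through a ladder of empirical quantiles (Au & Beck, 2001; Guyader, Hengartner, & Matzner-Løber, 2011). Under convexity, the required conditional sampling can be done in polynomial time (Dyer, Frieze, & Kannan, 1991; Lovász & Vempala, 2007), with the covariance re-estimated along the way (Bertsimas & Vempala, 2004).

Our Markov chain is the proximal sampler (Lee, Shen, & Tian, 2021; Y. Chen, Chewi, Salim, & Wibisono, 2022). We use the exponential lifting of Kook and Vempala (2024), and our bound on rejections follows their approach and that of Kook, Vempala, and Zhang (2024).

These integration methods evaluate their integrand. Here, evaluating $s(x;y)$ within a constant factor takes about $1/s(x;y)$ runs, which may exceed $1/\alpha$. Pseudo-marginal chains (Andrieu & Roberts, 2009) avoid evaluation but stall where $s$ is small. F. Chen, Chewi, Daskalakis, and Rakhlin (2026) allow stochastic queries of the potential, which is a different oracle from a rare exceedance indicator.

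### 2.3 | Efficiency criteria and certification

Variance can overstate the sample size that importance sampling needs (Chatterjee & Diaconis, 2018; Bai, Huang, Lam, & Zhao, 2021; see also Beh, Flayac, Morio, & Simatos, 2026), and truncation can trade variance for bias (Ionides, 2008). For $s\le1/2$, the function $\min\{s,\sqrt{s/n}\}$ in (1) is the order of the mean absolute error of a binomial proportion (Berend & Kontorovich, 2013). Our benchmark for a single simulator is the hardest two-point alternative, as in Cai and Low (2015).

Error certification is hard without structure (Ben Gal, 2026). Arief et al. (2021) obtain certificates for deterministic black boxes from a monotonicity assumption. Log-concavity plays that role here.

## 3 | METHODOLOGY

A procedure chooses inputs sequentially in $\{p>0\}$, possibly at random. Each run returns a fresh draw of $Y$ at the chosen input. Sampling from $p$ and evaluating $p$ are free.

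**Assumption 1** *The function $P$ is continuous.*

**Assumption 2** *The density $p$ is log-concave, and $x\mapsto s(x;y)$ is log-concave for every $y$. Zero values are allowed.*

By Prékopa's theorem, the condition on $s$ holds if $Y$ is a continuous, strictly increasing function of $g(X,\xi)$, where $g$ is concave and $\xi$ is an independent log-concave vector of any dimension. It also holds if $Y$ is a concave function of $X$ plus independent noise with increasing failure rate. No shape is imposed in $y$, so $Y$ may be heavy tailed.

Fix an integer $n\ge1$ and $\alpha,\delta\in(0,1/2)$. Put

$$L=\lceil\log(n/\alpha)\rceil+3,\qquad M=\lceil A\,(d+L+\log(1/\delta))\rceil,\qquad k=3M^3,$$

where $A$ is a sufficiently large universal constant. The letter $C$ denotes universal constants.

### 3.1 | Stratification of the hidden noise and adaptive sampling

The hidden noise cannot be tilted, but its tail can be reached through order statistics. A *batch at $(x,r)$* makes a Poisson$(ke^r)$ number of runs at $x$ and returns the $k$th largest output $T$. If there are fewer than $k$ runs, then $T=-\infty$.

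Let $J=-\log s$, with $J(x;-\infty)=0$. Let $F$ be the distribution function of $\zeta=\log(G/k)$, where $G$ is Gamma$(k,1)$. Poisson thinning gives

$$\mathbb P(T>y\mid x,r)=F\big(r-J(x;y)\big). \tag{5}$$

This is the gamma identity behind Huber's (2017) estimator of a Bernoulli mean. It has two uses here. The right side of (5) is exactly log-concave in $(x,r)$. It is also nearly the indicator of the convex set $\{r\ge J(x;y)\}$, because $\zeta$ is of order $k^{-1/2}$.

Let $U$ have density proportional to $e^{-u}$ on $[0,1]$, and let $H$ be standard exponential. Take $X,U,H,\zeta$ independent. For an integer $j$, *stratum $j$* runs a batch at $(X,R_j)$, where

$$R_j=j+U+H/M .$$

Let $P_j(y)$ be the POE of its output, and let $\rho$ be the density of $R_0$. The term $H/M$ ensures that shifting $r$ by $O(1/M)$ changes an exceedance probability by only a constant factor, however rare the event is. Define

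$$I_j=[e^{-j-1},e^{-j}],\qquad V=\frac HM-\zeta,\qquad \mu=\mathbb Ee^V=\frac{Mk}{(M-1)(k-1)},\qquad c_j=\frac{|I_j|}{\mu}.$$

**Lemma 1** *Suppose that Assumptions 1 and 2 hold. Each $P_j$ is continuous, and*

$$a_j(y):=c_jP_j(y)=\frac1\mu\int_{I_j}\mathbb P\big(s(X;y)e^V\ge t\big)\,dt,\qquad P(y)=\sum_{j\in\mathbb Z}a_j(y). \tag{6}$$

*The sequence $a_j(y)$ is the restriction to the integers of a log-concave function, and $\sum_{j\le-2}a_j(y)\le e^{-L}$.*

We next sample within a stratum, conditionally on exceeding a threshold $\theta\in[-\infty,\infty)$. Let $D=d+2$ and define the convex set

$$\Omega=\{w=(x,r,v)\in\mathbb R^D:\ p(x)\rho(r-j)\ge e^{-v}\}.$$

If $W$ has density $e^{-v}\mathbb I_\Omega$, its first two components have the law of $(X,R_j)$. Let $T$ be the output of a batch at those components, and let $\nu_\theta$ be the law of $(W,T)$ given $T>\theta$. The $W$-marginal of $\nu_\theta$ has the log-concave density

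$$\pi_\theta(w)=e^{-v}\,\mathbb I_\Omega(w)\,F(r-J(x;\theta))/P_j(\theta).$$

Let $\Sigma$ be positive definite, $h=M^{-3}$, and $e_v$ the last coordinate vector. One *step* from $w$ has two parts.

- Draw $z\sim N(w,h\Sigma)$.
- Propose $w'\sim N(z-h\Sigma e_v,h\Sigma)$ and, if $w'\in\Omega$, run a batch there. Repeat with the same $z$ until a batch gives $T>\theta$. Return $(w',T)$.

The *cost* of a step is its number of proposals plus its number of runs. A *block* is $5M^6$ consecutive steps. We call $(\theta,\Sigma)$ *admissible* if $P_j(\theta)\ge e^{-L}/2$ and $\Sigma/2\preceq\mathrm{Cov}(\pi_\theta)\preceq2\Sigma$.

**Lemma 2** *Suppose that Assumption 2 holds, $j\ge-1$, and $(\theta,\Sigma)$ is admissible. A step preserves $\pi_\theta$, and the following hold.*

*(a) The total variation distance between $\nu_\theta$ and the law of the last pair of a block started at $w$ has mean at most $3e^{-M}$ over $w\sim\pi_\theta$.*

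*(b) There is a set $\mathcal K^+$ such that, for a step started from $\pi_\theta$,*

$$\mathbb P(z\notin\mathcal K^+)\le e^{-M/2},\qquad \mathbb E[\text{cost}\cdot\mathbb I(z\in\mathcal K^+)]\le CM^3e^j .$$

Thus a step costs a bounded number of batches on average, even far in the tail.

We give every stratum the same budget, so costlier strata are estimated less precisely, as in multilevel Monte Carlo (Giles, 2008). Put

$$j^*=\lceil\log n\rceil+1,\qquad \eta_j=\frac1{20}\sqrt{e^j/n},\qquad N_j=\lceil M^3/\eta_j^2\rceil\qquad(-1\le j\le j^*).$$

There are at most $L$ such strata. The *ladder* for stratum $j$ builds a nonincreasing function $\widetilde P_j$ as follows.

1. Set $\theta=-\infty$ and $Q=\mathbb P(\zeta\le R_j)$. Draw $N_j$ independent seeds from $\pi_{-\infty}$. This needs no simulator runs.
2. If $Q<e^{-L}$, set $\widetilde P_j(y)=0$ for $y\ge\theta$ and stop.
3. Let $\Sigma$ be the sample covariance of all seeds but the first. From the first seed, run $2N_j+1$ consecutive blocks, recording the last pair $(W_i,T_i)$ of each.
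4. Let $\theta'$ be the median of the $T_i$. For $\theta\le y<\theta'$, set $\widetilde P_j(y)=Q\,\#\{i:T_i>y\}/(2N_j+1)$.
5. The new seeds are the $W_i$ with $T_i>\theta'$, in recorded order. Replace $\theta$ by $\theta'$ and $Q$ by $QN_j/(2N_j+1)$, and return to 2.

The ladder aborts and returns zero if its cost would exceed $C_1nM^{13}$, where $C_1$ is a large universal constant. It also aborts at a tie or a singular $\Sigma$.

**Lemma 3** *Suppose that Assumptions 1 and 2 hold. With probability at least $0.9$,*

$$|\widetilde P_j(y)-P_j(y)|\le\eta_jP_j(y)+2e^{-L}\quad\text{for all }y\in\mathbb R. \tag{7}$$

Let $\widehat P_j$ be the pointwise median of $2M+1$ independent ladders. Our estimator is the nonincreasing function

$$\widehat P(y)=\sum_{j=-1}^{j^*}c_j\widehat P_j(y). \tag{8}$$

### 3.2 | Finite-sample properties

**Theorem 1** *Suppose that Assumptions 1 and 2 hold. The estimator (8) uses at most $CnM^{15}$ runs. With probability at least $1-\delta$,*

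$$|\widehat P(y)-P(y)|\le\Delta_n(y)+\alpha/n\quad\text{for all }y\in\mathbb R. \tag{9}$$

**Corollary 1** *Under the same assumptions, let $0<\varepsilon<1$ and $\omega_n<\varepsilon/4$. Then $\hat y=\inf\{y:\widehat P(y)\le(1-\varepsilon/2)\alpha\}$ is $\varepsilon$-accurate with probability at least $1-\delta$.*

The converse covers all procedures, including biased ones and those that use the real values of the outputs. It holds even if the procedure is told that the simulator is one of two given candidates.

**Theorem 2** *Let $(p,s)$ satisfy Assumptions 1 and 2, and let $N=\lfloor n/(8\log(en))\rfloor$. Define*

$$s'=s\exp\{-(s^{-1/2}-1)/\sqrt n\},$$

*with $s'=0$ where $s=0$. Then $s'\le s$ defines a simulator that satisfies both assumptions, and its POE obeys*

$$P(y)-P'(y)\ge\tfrac12\big(\Delta_n(y)-P(y)/\sqrt n\big)\quad\text{for all }y. \tag{10}$$

*The laws of the output of any procedure with at most $N$ runs differ by at most $1/4$ in total variation between $s$ and $s'$. In particular, if $\omega_n>2\varepsilon+n^{-1/2}$, then:*

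*(a) no procedure with at most $N$ runs is $\varepsilon$-accurate with probability at least $2/3$ for both simulators;*

*(b) a procedure that chooses when to stop, and is $\varepsilon$-accurate with probability at least $0.9$ for both, makes more than $N$ runs on $s$ with probability greater than $1/2$.*

The term $n^{-1/2}$ matters only when the simulator is nearly deterministic at failure. Suppose that a fraction $c$ of failures come from inputs with $s(x;y_\alpha)\le1/4$, and $n\ge4$. Then $\omega_n\ge(1+c)n^{-1/2}$, so $\omega_n-n^{-1/2}\ge c\,\omega_n/2$.

Dropping the minimum in (2) gives $\omega_n\le\sqrt{\kappa/n}$, which is essentially the oracle standard error. The two can be far apart, because $\kappa$ may be dominated by inputs that contribute almost nothing to failure. Oracle SIS spends its runs on those inputs. The next theorem shows that this harms its actual error as well as its variance.

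**Theorem 3** *Suppose that Assumption 1 holds, and run oracle SIS with any $K$ and $m\le n_T$. Put $N=Kn_T$. If $0<t_1\le t_2\le1$ and $\sqrt N+t_1^{-1/2}\le\sqrt\kappa/2$, then*

$$\mathbb P\big(\widehat P_{SIS}(y_\alpha)\ge\alpha/2\big)\le2\,\mathbb P\big(s(X;y_\alpha)\notin[t_1,t_2]\mid Y>y_\alpha\big)+\frac{3N(t_2\sqrt N+\sqrt{t_2})}{\sqrt\kappa}. \tag{11}$$

### 3.3 | Certification and implementation summary

The user does not know $\omega_n$, and the strata beyond $j^*$ are never simulated. However, the sequence $a_j$ is log-concave, so once it has fallen it cannot rise again. This makes the following quantity a valid error bound:

$$\widehat\Delta(y)=25L\Big(\sum_{j=-1}^{j^*}\eta_jc_j\widehat P_j(y)+e^{-L}\Big). \tag{12}$$

**Theorem 4** *Suppose that Assumptions 1 and 2 hold. With probability at least $1-\delta$, (9) holds and, for all $y$:*

*(a) $\widehat\Delta(y)\le25L(\Delta_n(y)+\alpha/n)$;*

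*(b) if $\widehat\Delta(y)\le\widehat P(y)$, then $|\widehat P(y)-P(y)|\le\widehat\Delta(y)$.*

---

**Algorithm 1. Certified extreme quantile estimation**

**Initialization:** Choose $\alpha,\delta\in(0,1/2)$ and $\varepsilon\in(0,1)$. Set $i=1$.

1. Compute (8) and (12) with $n=2^i$ and confidence parameter $\delta/(2i^2)$.
2. If some $y$ has $\widehat P(y)-\widehat\Delta(y)\ge(1-\varepsilon)\alpha$ and $\widehat P(y)+\widehat\Delta(y)\le\alpha$, return it.
3. Otherwise increase $i$ by one and go to 1.

---

**Corollary 2** *Suppose that Assumptions 1 and 2 hold. Let $n$ be the first of $2,4,8,\dots$ with $L\omega_n\le\varepsilon/104$. With probability at least $1-\delta$, Algorithm 1 returns an $\varepsilon$-accurate level after at most $Cn\,(d+\log(n/(\alpha\delta)))^{15}$ runs.*

**Remark 1** The upper and lower bounds use different tolerances. They differ by a constant factor in Corollary 1 and by a factor of order $L$ in Corollary 2. If $\omega_n$ decreases very slowly, this can correspond to a large factor in $n$.

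**Remark 2** Log-concavity cannot be weakened to convexity of the level sets, even for $d=1$. Let $X$ and $\xi$ be independent and uniform on $[0,1]$, and let $Y=\xi+\mathbb I(X\in I)$. Here $I$ is either empty or one of $m=\lfloor1/(2\alpha)\rfloor$ disjoint intervals of length $2\alpha$. Bound (9) with $n=16$ and $y=1$ decides whether $I$ is empty. When $I$ is empty, an $N$-run procedure visits one of the intervals with probability at most $N/m$. Success probability $3/4$ therefore requires $N\ge m/2$, which is of order $1/\alpha$.

## 4 | EXAMPLE 1

After rescaling, the first example of Pan et al. (2020) is

$$X\sim N(0,1-b),\qquad Y\mid X\sim N(X,b),$$

where $b\in(0,1)$ is the hidden share of the variance. Their choice is $b=1/26$. Both assumptions hold. Fix $b$ and $\varepsilon<1/2$, and let $\alpha\to0$, so that $y_\alpha^2\sim2\log(1/\alpha)$.

We have $X\mid Y\sim N((1-b)Y,\,b(1-b))$. Hence, given failure, $X/y_\alpha\to1-b$ and $s(X;y_\alpha)=\alpha^{b+o(1)}$ in probability. For $n=\lceil\alpha^{-\beta}\rceil$, (2) gives $\omega_n\to0$ if $\beta>b$ and $\omega_n\to1$ if $0<\beta<b$. By Corollary 1 and Theorem 2, the optimal number of runs is $\alpha^{-b+o(1)}$.

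For SIS, Laplace's method and the identity

$$\min_x\Big\{\frac{x^2}{2(1-b)}+\frac{(y-x)_+^2}{4b}\Big\}=\frac{y^2}{2(1+b)}\qquad(y>0)$$

give $\kappa=\alpha^{-2b/(1+b)+o(1)}$. Apply Theorem 3 with $t_1=\alpha^{b+\tau}$ and $t_2=\alpha^{b-\tau}$ for a small $\tau>0$. If $N\le\alpha^{-\beta}$ with

$$\beta<b+\frac{b(1-b)}{3(1+b)},$$

then its hypothesis eventually holds and both terms in (11) vanish. Oracle SIS therefore has a strictly suboptimal exponent for every $b$. At $b=1/2$, the optimal exponent is $1/2$, SIS needs at least $5/9$, and the variance criterion gives $2/3$.

## 5 | EXAMPLE 2

Let $Y=X+\xi$, where $X$ and $\xi$ are independent exponentials with rates $1$ and $\lambda\in(1,2)$. Then $s(x;y)=e^{-\lambda(y-x)_+}$, and both assumptions hold. In this section, implied constants depend on $\lambda$. For $y\ge0$, integration gives

$$P(y)=e^{-y}\Big(1+\frac{1-e^{-(\lambda-1)y}}{\lambda-1}\Big)\asymp e^{-y},\qquad\int p\sqrt s\asymp e^{-\lambda y/2}.$$

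Thus $\kappa\asymp\alpha^{-(2-\lambda)}$.

Given failure, $(y_\alpha-X)_+$ has an atom at zero and a density of order $e^{-(\lambda-1)u}$ on $(0,y_\alpha)$. Splitting the integral (2) at $u=(\log n)/\lambda$ gives

$$\omega_n=O\big(n^{-(\lambda-1)/\lambda}\big)\quad\text{uniformly in }\alpha .$$

A matching lower bound holds when $\log n\le\lambda(y_\alpha-1)$. Corollary 1 therefore applies with $n\asymp\varepsilon^{-\lambda/(\lambda-1)}$. For fixed $\varepsilon$ and $\delta$, it uses $O(\log^{15}(1/\alpha))$ runs.

Now take $t_1=\kappa^{-1/2}$ and $t_2=1$ in Theorem 3. If $N=o(\kappa^{1/3})$, oracle SIS reports less than half of the true POE with probability tending to one.

**TABLE 1** Runs needed for fixed relative accuracy as $\alpha\to0$ (factors $\alpha^{o(1)}$ are omitted in Example 1)

| Method | Needs $s$ | Example 1, $b=1/2$ | Example 2 |
|---|---|---|---|
| Crude Monte Carlo | No | $\alpha^{-1}$ | $\alpha^{-1}$ |
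| Oracle variance criterion (4) | Yes | $\alpha^{-2/3}$ | $\alpha^{-(2-\lambda)}$ |
| Oracle SIS, any budget split | Yes | at least $\alpha^{-5/9}$ | at least $\alpha^{-(2-\lambda)/3}$ |
| Estimator (8) | No | $\alpha^{-1/2}$ | at most $\log^{15}(1/\alpha)$ |

## 6 | SUMMARY

For log-concave stochastic simulators with atomless output, the attainable accuracy is described by the truncated integral (1), up to the factors stated above. Rarity of the input costs only a polynomial in $d$ and $\log(1/\alpha)$. Rarity of the hidden noise must be paid for by every procedure. A metamodel is not needed to reach this limit, and SIS can miss it even with a perfect one.

We have not optimized the exponent 15 or the constants, and we do not claim an improvement at the budgets used in wind turbine studies. Assumption 2 would also have to be justified for a given simulator. Reducing the overhead, and finding its necessary dependence on $d$, remain open.

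## APPENDIX: PROOFS AND DERIVATIONS

We use the following known results.

- **(F1)** Marginals of log-concave functions are log-concave (Prékopa, 1973).
- **(F2)** A log-concave law on $\mathbb R$ with standard deviation $\sigma$ has density at most $1/\sigma$, mass at least $1/e$ on each side of its mean, and fourth central moment at most $C\sigma^4$ (Lovász & Vempala, 2007, Section 5).
- **(F3)** A log-concave density on $\mathbb R^D$ is everywhere at most $e^D$ times its value at its mean (Fradelizi, 1997).
- **(F4)** A log-concave law $\pi$ on $\mathbb R^D$ has Poincaré constant $C_P(\pi)\le CD\|\mathrm{Cov}(\pi)\|_{op}$ (Bobkov, 1999).
- **(F5)** Convolving both $\pi'$ and $\pi$ with $N(0,hI)$ multiplies $\chi^2(\pi'\|\pi)$ by at most $(1+h/C_P(\pi))^{-1}$ (Klartag & Ordentlich, 2024, Theorem 1.1).
- **(F6)** The empirical distribution function of $m$ independent draws has uniform error above $t$ with probability at most $2e^{-2mt^2}$ (Massart, 1990).

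In A1–A3 the constants $C$ do not depend on $A$. We may therefore take $M/D$ and $M/L$ larger than any of them.

### A1 | Proof of Lemma 1

The density of $\zeta$ is proportional to $\exp(k\zeta-ke^\zeta)$, so it is log-concave. By (F1), so are $F$ and $\rho$. Since $F$ is increasing and $J$ is convex in $x$, the function $F(r-J(x;y))$ is log-concave in $(x,r)$. Now

$$P_j(y)=\iint p(x)\rho(r-j)F(r-J(x;y))\,dx\,dr .$$

By (F1), this is log-concave in real $j$. So is $a_j$, because $c_j\propto e^{-j}$.

Fix $y$. By Assumption 1, $s(x;\cdot)$ is continuous at $y$ for almost every $x$. The map $s\mapsto F(r+\log s)$ is continuous on $[0,1]$, so dominated convergence shows that $P_j$ is continuous.

By (5),

$$P_j(y)=\mathbb P\big(J(X;y)+\zeta\le R_j\big)=\mathbb P\big(s(X;y)e^V\ge e^{-j-U}\big).$$

The variable $e^{-j-U}$ is uniform on $I_j$, which gives the first identity in (6). Summing over $j$ gives $\mu^{-1}\mathbb E[s(X;y)e^V]=P(y)$.

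For $0<t\le1$, Chernoff's bound gives $\mathbb P(\pm\zeta\ge t)\le\exp\{-k(e^{\pm t}-1\mp t)\}\le e^{-kt^2/3}$. Hence

$$\mathbb P(\zeta\ge1/M)\le e^{-M},\qquad\mathbb P(\zeta\le-1/M)\le e^{-M}. \tag{A1}$$

It follows that $\mathbb P(V>1)\le e^{1-M}+e^{-M}\le4e^{-M}$. Also $\mathbb Ee^{2V}=\frac{M}{M-2}\cdot\frac{k^2}{(k-1)(k-2)}\le2$. By (6) and Cauchy–Schwarz,

$$\sum_{j\le-2}a_j\le\mathbb E[e^V\mathbb I(V>1)]\le3e^{-M/2}\le e^{-L}.\qquad\square$$

### A2 | Proof of Lemma 2

Write $\pi=\pi_\theta$, $Z=P_j(\theta)$, $J=J(\cdot\,;\theta)$ and $g(w)=\mathbb I_\Omega(w)F(r-J(x))$. Let $\Lambda$ be the measure $e^{-v}dx\,dr\,dv$. Then $\Lambda(\Omega)=1$ and $d\pi=g\,d\Lambda/Z$.

Change coordinates linearly so that $\Sigma=I$. Then $I/2\preceq\mathrm{Cov}(\pi)\preceq2I$, and there are vectors $u_v,u_r$ with $v=\langle u_v,w\rangle$ and $r=\langle u_r,w\rangle$. Let $\phi_h$ be the $N(0,hI)$ density. Completing the square gives

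$$e^{-\langle u_v,w\rangle}\phi_h(z-w)=e^{-\langle u_v,z\rangle+h|u_v|^2/2}\,\phi_h(w-z+hu_v). \tag{A2}$$

A proposal $w'$ is accepted with probability $g(w')$. By (A2), the accepted point has the conditional law of $W\sim\pi$ given $W+N(0,hI)=z$. A step is thus an exact Gibbs update, and it preserves $\pi$. Given the accepted point, $T$ has the same conditional law as under $\nu_\theta$.

**(1) Proof of (a).** Start from $\pi$. Let $z_1$ be the first auxiliary point and $f_1$ its Lebesgue density. Put $\tau=e^{-M}(2e^M)^{-D}$.

By Chebyshev's inequality, $z_1$ is farther than $e^M$ from its mean with probability at most $3De^{-2M}\le e^{-M}$. A ball of that radius has volume at most $(2e^M)^D$. Hence $\mathbb P(f_1(z_1)<\tau)\le2e^{-M}$.

Given a value of $z_1$ with $f_1(z_1)\ge\tau$, the first accepted point has density with respect to $\pi$ equal to

$$\phi_h(z_1-w)/f_1(z_1)\le h^{-D/2}/\tau\le e^{M^2}.$$

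By (F4), $C_P(\pi)\le M$. By (F5) and data processing, each further step divides the $\chi^2$ divergence from $\pi$ by at least $1+M^{-4}$. At least $4M^6$ steps remain, so the final divergence is at most $e^{-M^2}$. The total variation distance is then at most $e^{-M}$. The block depends on its starting point only through $z_1$, so averaging proves (a).

**(2) A convex set that carries $\pi$.** Define

$$\mathcal K=\{w\in\Omega:\ J(x)-1/M\le r\le j+2\}.$$

By (A1) and $\mathbb P(R_j>j+2)\le e^{-M}$,

$$\pi(\mathcal K^c)\le2e^{-M}/Z\le4e^{L-M}. \tag{A3}$$

For every real $t$ we have $\mathbb P(H\ge t-2)\le e^2\mathbb P(H\ge t)$. Conditioning on $(X,U)$ therefore gives

$$\Lambda(\mathcal K)\le\mathbb P\big(R_j\ge J(X)-\tfrac1M\big)\le e^2\,\mathbb P\big(R_j\ge J(X)+\tfrac1M\big)\le\frac{e^2Z}{F(1/M)}\le15Z. \tag{A4}$$

Let $\bar\pi$ be $\Lambda$ restricted to $\mathcal K$ and normalized, and let $w_0$ be its mean. The law $\bar\pi$ is log-concave, and (A4) gives $\pi(\cdot\cap\mathcal K)\le15\bar\pi$.

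By (F2), a slab of width $1/4$ has $\pi$-mass at most $\sqrt2/4$. By (A3), the part of $\mathcal K$ outside the slab has $\pi$-mass at least $1/2$, and hence $\bar\pi$-mass at least $1/30$. Centering the slab at $w_0$ shows that every unit projection of $\bar\pi$ has standard deviation at least $1/(8\sqrt{30})>1/44$.

By (F2) again, the projection of $\mathcal K$ extends at least $1/(44e)>1/120$ beyond that of $w_0$ in every direction. Since $\mathcal K$ is convex, it contains the open ball of radius $1/120$ about $w_0$.

Applying (F3) to $\bar\pi$ gives $\langle u_v,w_0-w\rangle\le D$ on $\mathcal K$. Thus $|u_v|\le120D$ and $h|u_v|^2\le1$. Put

$$\mathcal K^+=w_0+(1+1/D)(\mathcal K-w_0).$$

A change of variables gives

$$\Lambda(\mathcal K^+)=(1+1/D)^D\int_{\mathcal K}e^{\langle u_v,w_0-w\rangle/D}\,d\Lambda\le e^2\Lambda(\mathcal K)\le15e^2Z. \tag{A5}$$

**(3) Proof of (b).** By convexity, $\mathcal K^+$ contains every point at distance less than $1/(120D)$ from $\mathcal K$. By Gaussian concentration, with probability at least $1-e^{-M}$,

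$$|z-w|\le\sqrt h\,(\sqrt D+\sqrt{2M})\le3/M<1/(120D).$$

Together with (A3), this gives $\mathbb P(z\notin\mathcal K^+)\le5e^{L-M}\le e^{-M/2}$.

Let $\ell(z)>0$ be the probability that a proposal is accepted. By (A2), the density of $z$ with respect to $\Lambda$ is $e^{h|u_v|^2/2}\ell(z)/Z$. Hence (A5) gives

$$\mathbb E\big[\ell(z)^{-1}\mathbb I(z\in\mathcal K^+)\big]\le e^{1/2}\Lambda(\mathcal K^+)/Z\le C. \tag{A6}$$

It remains to bound the cost of one proposal. We have $j\le r\le j+2$ on $\mathcal K$, so $r\le j+3$ on $\mathcal K^+$. Since $\pi(\mathcal K)\ge1/2$, (F2) gives $\mathrm{Var}_\pi(r)\le16$, and so $|u_r|^2\le32$.

For $z\in\mathcal K^+$, the proposed $r'$ is therefore normal with mean at most $j+C$ and variance at most $C$. One proposal has expected cost at most $1+k\,\mathbb Ee^{r'}\le CM^3e^j$. By Wald's identity, the expected cost of the step given $z$ is at most $CM^3e^j/\ell(z)$. Now apply (A6). $\square$

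### A3 | Proof of Lemma 3

Write $N=N_j$ and $\eta=\eta_j$. Each pass through the ladder more than halves $Q$. There are thus at most $2L$ passes and at most $MN$ blocks.

**(1) An ideal ladder.** Ignore the cost limit, and replace the recorded pairs by independent draws from $\nu_\theta$. By Lemma 1, the $T_i$ have a continuous law.

Condition on the median $\theta'$, on the set of indices above it, and on all the other pairs. The $N$ upper pairs are then independent with law $\nu_{\theta'}$. So in every pass, given $\theta$, the seeds are independent with law $\pi_\theta$. Since $\Sigma$ does not use the first seed,

$$\text{given }(\theta,\Sigma),\text{ the starting point of each block has law }\pi_\theta. \tag{A7}$$

In coordinates where $\mathrm{Cov}(\pi_\theta)=I$, the moment bound in (F2) gives $\mathbb E\|\Sigma-I\|_F^2\le CD^2/N$. The covariance condition in a given pass thus fails with probability at most $CD^2/M^3$.

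By (F6), with probability at least $1-2e^{-4M}$, the empirical survival function of a pass is uniformly within $\eta/M$ of $P_j(y)/P_j(\theta)$ for $y\ge\theta$. Both properties hold in all passes with probability at least $0.99$.

Work on this event. On $[\theta,\theta']$ the empirical survival function is at least $1/3$. The ratio of the true to the empirical survival function therefore lies within $3\eta/M$ of one.

Multiply over at most $2L$ passes. Each ratio $P_j(\theta)/Q$ lies in $[1-\eta/2,1+\eta/2]$, and so does $P_j(y)/\widetilde P_j(y)$ for $y$ below the final threshold. Hence every pass is admissible, and (7) holds below the final threshold. At and above that threshold, $\widetilde P_j=0$ and $P_j\le2e^{-L}$, so (7) holds there too.

**(2) Coupling.** Construct the ideal ladder and the real one, still without the cost limit, on the same space. While their histories agree and the current pass is admissible, couple the next recorded pairs maximally. Call such a block *active*.

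To bound a probability or an expected cost for an active block, we drop the requirement of past agreement and average over the ideal history. By (A7) and Lemma 2(a), a given block is active and produces a disagreement with probability at most $3e^{-M}$.

Steps preserve $\pi_\theta$, so Lemma 2(b) applies in the same way to each step. The probability that some active block disagrees, or has an auxiliary point outside its set $\mathcal K^+$, is at most

$$MN\big(3e^{-M}+5M^6e^{-M/2}\big)\le0.01 .$$

Here we used $N\le CM^3e^L$.

The total expected cost of the steps in active blocks with $z\in\mathcal K^+$ is at most

$$MN\cdot5M^6\cdot CM^3e^j\le CnM^{13},$$

because $Ne^j\le CM^3n$. For large $C_1$, Markov's inequality shows that this cost exceeds $C_1nM^{13}$ with probability at most $0.01$.

Outside these three exceptional events, the real ladder equals the ideal one, does not abort, and satisfies (7). $\square$

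### A4 | Proofs of Theorem 1 and Corollary 1

There are at most $L(2M+1)$ ladders, each with at most $C_1nM^{13}$ runs. This gives the run count.

By Lemma 3 and Hoeffding's inequality, a majority of the ladders in every stratum satisfy (7), except with probability $Le^{-M/2}\le\delta$. On that event, $\hat a_j=c_j\widehat P_j$ obeys

$$|\hat a_j-a_j|\le\eta_ja_j+2c_je^{-L}\qquad(-1\le j\le j^*,\ y\in\mathbb R). \tag{A8}$$

Note that $\sum_{j\ge-1}c_j<3$ and $1/13\le\eta_{j^*}\le1/7$.

Let $\psi(t)=\min\{1,(4nt)^{-1/2}\}$. For $t\in I_j$, we have $7\eta_j\le\psi(t)$ if $j\le j^*$, and $\psi(t)=1$ if $j>j^*$. Put $S=s(X;y)e^V$. By (6),

$$7\sum_{j=-1}^{j^*}\eta_ja_j+\sum_{j>j^*}a_j\le\frac1\mu\,\mathbb E\int_0^S\psi(t)\,dt\le\frac1\mu\,\mathbb E\min\{S,\sqrt{S/n}\}\le\Delta_n(y). \tag{A9}$$

The last step is Jensen's inequality given $X$, together with $\mathbb E[S\mid X]=\mu s(X;y)$ and $\mu\ge1$.

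Combining (A8), (A9) and Lemma 1 gives

$$|\widehat P(y)-P(y)|\le\Delta_n(y)+7e^{-L}\le\Delta_n(y)+\alpha/n .$$

For the corollary, $\Delta_n$ is nonincreasing in $y$, and $\omega_n\ge n^{-1/2}\ge1/n$. For $y\ge y_\alpha$, the error is thus at most $2\alpha\omega_n<\varepsilon\alpha/2$. By Assumption 1,

$$\widehat P(y_\alpha)>(1-\varepsilon/2)\alpha>\widehat P(y_{(1-\varepsilon)\alpha}).$$

Hence $y_\alpha\le\hat y\le y_{(1-\varepsilon)\alpha}$, and $\hat y$ is $\varepsilon$-accurate. $\square$

### A5 | Proof of Theorem 2

**(1) The alternative.** Let $\gamma=n^{-1/2}$ and $\varphi(t)=t\exp(\gamma-\gamma/\sqrt t)$, with $\varphi(0)=0$. This is a continuous increasing bijection of $[0,1]$. Thus $s'=\varphi(s)$ is a conditional survival function, and Assumption 1 carries over by dominated convergence, as in A1.

Moreover, $-\log s'=J+\gamma(e^{J/2}-1)$ is a convex increasing function of $J$. Assumption 2 therefore carries over as well.

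For $u=\gamma/\sqrt s\ge\gamma$,

$$1-s'/s=1-e^{-(u-\gamma)}\ge\tfrac12\min\{1,u-\gamma\}\ge\tfrac12\big(\min\{1,u\}-\gamma\big).$$

Multiplying by $ps$ and integrating proves (10).

**(2) Indistinguishability.** Generate a run at $x$ as $\inf\{y:s(x;y)\le\Xi\}$. If $\Xi$ is uniform on $(0,1)$, this is a run of $s$. If $\Xi$ has distribution function $\varphi$, the same formula gives a run of $s'$.

The output of an $N$-run procedure is therefore one fixed function of its own randomness and $\Xi_1,\dots,\Xi_N$. Only the law of the $\Xi_i$ differs between the two simulators.

With $u=\gamma/\sqrt t$, we have $\varphi'(t)=e^{\gamma-u}(1+u/2)$. This decreases in $u\ge\gamma$, so $e^{-u}\le\varphi'(t)\le1+\gamma/2$. Hence $|\varphi'(t)-1|\le\min\{1,u\}$, and

$$\int_0^1(\varphi'(t)-1)^2dt\le\int_0^1\min\Big\{1,\frac1{nt}\Big\}dt=\frac{\log(en)}n .$$

Kullback–Leibler divergence is at most $\chi^2$ divergence and adds over independent coordinates. For $N$ runs it is at most $1/8$. Pinsker's inequality gives total variation at most $1/4$.

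**(3) Consequences.** If $\omega_n>2\varepsilon+n^{-1/2}$, then (10) gives $P'(y_\alpha)<(1-\varepsilon)\alpha$. A level that is accurate for $s$ is at least $y_\alpha$, so it is not accurate for $s'$. Success with probability $2/3$ for both would force total variation at least $1/3$. This proves (a).

For (b), consider the event that the procedure stops within $N$ runs at a level accurate for $s$. Its probability is at most $0.1$ under $s'$, and hence at most $0.35$ under $s$. Under $s$, the procedure therefore stops within $N$ runs with probability at most $0.45$. $\square$

### A6 | Proof of Theorem 3

Let $f=ps/\alpha$ be the input density given failure. The square root defining $q$ in (3) lies between $\sqrt{s/n_T}$ and $\sqrt{s/n_T}+s$. The normalizing constant of $q$ is thus at least $\alpha\sqrt{\kappa/n_T}$. On $\{s>0\}$,

$$q\le f\,(s^{-1/2}+\sqrt N)/\sqrt\kappa. \tag{A10}$$

By the hypothesis, $q$ gives mass at most $1/2$ to $\{s\ge t_1\}$.

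Let $\mathcal A=\{t_1\le s\le t_2\}$, and condition on $X_i\in\mathcal A$. The allocation weight in (3) decreases in $s$. Each other input in the same iteration therefore has a larger weight than $X_i$ with probability at least $1/2$, independently. Hence

$$\mathbb E[n_i\mid X_i]\le1+n_T\,\mathbb E\frac1{1+\mathrm{Bin}(m-1,1/2)}\le1+\frac{2n_T}m\le\frac{3n_T}m .$$

By (A10), the expected number of exceedances observed at inputs in $\mathcal A$ is at most

$$3N\int_{\mathcal A}qs\le3N(\sqrt{t_2}+t_2\sqrt N)/\sqrt\kappa .$$

If there are none, only inputs outside $\mathcal A$ contribute to the estimator. Their contribution is nonnegative and has mean $\alpha\int_{\mathcal A^c}f$. Two applications of Markov's inequality give (11). $\square$

### A7 | Proofs of Theorem 4 and Corollary 2

Work on the event (A8), fix $y$, and put $B=\widehat\Delta(y)/(25L)\ge e^{-L}$. Sums without limits run over $-1\le j\le j^*$. Since $\eta_j\le1/7$,

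$$\hat a_j\le\tfrac87a_j+2c_je^{-L},\qquad a_j\le\tfrac76\big(\hat a_j+2c_je^{-L}\big). \tag{A11}$$

The first inequality and (A9) give $B\le\Delta_n(y)+2e^{-L}$, which proves (a).

For (b), suppose that $\widehat P(y)\ge25LB$. The second inequality in (A11), together with $\eta_{j^*}\ge1/13$, gives $a_{j^*}\le16B$. The first gives

$$\sum a_j\ge\tfrac78(25L-6)B>16LB .$$

This sum has at most $L$ terms, so some $j<j^*$ has $a_j>16B\ge a_{j^*}$. By log-concavity, $a_i\le a_{j^*}$ for every $i>j^*$. Using $a_i\le c_i$ for $i>j^*+L$, we get

$$\sum_{i>j^*}a_i\le16LB+e^{-L}\le(16L+1)B .$$

By Lemma 1, the strata $j\le-2$ contribute at most $B$. By (A8) and (A11),

$$\sum|\hat a_j-a_j|\le\tfrac76\sum\eta_j\hat a_j+7e^{-L}\le7B .$$

The total error is at most $(16L+9)B\le\widehat\Delta(y)$. This proves (b).

For the corollary, $\sum_i\delta/(2i^2)<\delta$, so Theorem 4 holds in all rounds with probability at least $1-\delta$. The stopping condition implies $\widehat\Delta(y)\le\widehat P(y)$. By (b), any returned level is $\varepsilon$-accurate.

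The stated $n$ exists, because $\omega_n\le(n\alpha)^{-1/2}$ by Cauchy–Schwarz. In that round, take $y=y_{(1-\varepsilon/2)\alpha}$. By (9) and (a),

$$|\widehat P(y)-P(y)|+\widehat\Delta(y)\le52L\alpha\omega_n\le\varepsilon\alpha/2 .$$

The algorithm therefore stops by that round. Summing the run counts of Theorem 1 over the rounds completes the proof. $\square$
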